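# Triangle Counting in Graph Streams: How Many Snapshots Is a Heavy Edge Oracle Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2022) showed that a "heavy edge" oracle allows the number of triangles in an arbitrary order stream to be estimated in one pass and $\tilde O(m/\sqrt T)$ space, for graphs with $m$ edges and $T\le m$ triangles. Such oracles are trained on earlier snapshots of the graph, and the bound does not count the memory used in training. We determine the space complexity when the $r$ training snapshots are also streams, each read once, and all memory is counted. Up to logarithmic factors, it is $\min\{m,(m/\sqrt T)^{1+1/r}\}$ if all snapshots have the same heavy edges, and $\min\{m,(m/\sqrt T)(m/T)^{1/(2r)}\}$ if those edges also keep their triangle counts. Thus one snapshot can be useless, while logarithmically many replace the oracle. The algorithms tolerate heavy edges that appear in only some of the snapshots. For fixed $r$ and small enough constant error, the second bound remains optimal when the snapshots are independent samples from one distribution.

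## 1 Introduction

Triangle counting is among the most studied problems on graph streams. Its main obstacle is the presence of *heavy edges*, which lie in many triangles. An edge may arrive long before anything shows that it is heavy, and for this reason one pass requires $\Omega(m)$ space (Braverman et al., 2013). With a second pass, $\tilde O(m/\sqrt T)$ space suffices (Cormode & Jowhari, 2014; McGregor et al., 2016).

Chen et al. (2022) replace the second pass by a learned oracle that says whether an arriving edge is heavy. One of their main applications is a sequence of snapshots of an evolving network, where the heavy edges of one snapshot predict those of the next. In their experiments, this oracle is built by counting the triangles on every edge of the first snapshot exactly. But if today's graph is too large to store and cannot be replayed, the same was presumably true of yesterday's.

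This leads to our question: *can a heavy edge oracle be learned within the space that it saves, and from how many snapshots?* We show that it can, and we give the trade-off between snapshots and space up to logarithmic factors.

### 1.1 Our Results and Comparison to Previous Work

Fix parameters $n$ and $1\le T\le m\le n^2$, known to the algorithm. A *snapshot* is a simple graph on $[n]$ with at most $m$ edges and at most $T$ triangles. Its edges arrive once each, in an arbitrary order fixed in advance. The algorithm reads training snapshots $G_1,\dots,G_r$ and then a test snapshot $G$, each in a single pass. With probability at least $2/3$, it must return the number of triangles in $G$ to within $\pm\epsilon T$. This is a $(1\pm O(\epsilon))$-approximation under the usual assumption that $T$ is correct up to a constant factor.

For a pair of vertices $e$, let $N_e(G)$ be the number of triangles of $G$ containing $e$. In particular, $N_e(G)=0$ if $e$ is not an edge. We call $e$ *heavy* if $N_e(G)\ge\sqrt T$. Table 1 summarizes our bounds.

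**Table 1:** Space for constant $\epsilon$ and $T\le m$, ignoring logarithmic factors.

| Resources | Space | Reference |
|---|---|---|
| 1 pass | $m$ | Braverman et al. (2013) |
| 2 passes over the same graph | $m/\sqrt T$ | McGregor et al. (2016) |
| 1 pass, oracle given for free | $m/\sqrt T$ | Chen et al. (2022) |
| 1 pass, $r$ snapshots with the same heavy edges | $\min\{m,(m/\sqrt T)^{1+1/r}\}$ | Theorem 1.2 (tight) |
| 1 pass, $r$ snapshots with the same heavy edges and counts | $\min\{m,(m/\sqrt T)(m/T)^{1/(2r)}\}$ | Theorem 1.3 (tight) |

#### 1.1.1 Perfect Snapshots

We begin with the case where the past predicts the heavy edges without error.

**Definition 1.1.** A collection of snapshots is *set-stable* if all of them have the same heavy edges. It is *count-stable* if, in addition, each heavy edge lies in the same number of triangles in all of them.

The other edges may change arbitrarily. In a set-stable sequence, one list of at most $3\sqrt T$ edges is a perfect oracle for every snapshot.

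**Theorem 1.2.** *Let $r\ge1$ and $s_{\rm set}=\min\{m,(m/\sqrt T)^{1+1/r}\}$. On set-stable sequences, $\tilde O(\epsilon^{-2}s_{\rm set})$ bits suffice and $\Omega(s_{\rm set}/\min\{r,\log m\}^2)$ bits are necessary.*

**Theorem 1.3.** *Let $r\ge 1$ and $s_{\rm count}=\min\{m,(m/\sqrt T)(m/T)^{1/(2r)}\}$. On count-stable sequences, $\tilde O(\epsilon^{-2}s_{\rm count})$ bits suffice and $\Omega(s_{\rm count}/\min\{r,\log m\}^2)$ bits are necessary.*

In the lower bounds, $\epsilon$ is a small enough constant, and $T$ and $n/m$ exceed large enough constants.

For $r=1$ we have $s_{\rm set}=m$. So, in the worst case, one pass over a graph with exactly the right heavy edges gives no help. As an example of larger $r$, take $T=m^{3/4}$, where a free oracle gives space $m^{5/8}$. With one, two and three snapshots, the space is $m$, $m^{15/16}$ and $m^{5/6}$ in the set-stable case. It is $m^{3/4}$, $m^{11/16}$ and $m^{2/3}$ in the count-stable case. If $T=m^{c}$ with $0<c<1$ and $n=\Theta(m)$, then in both cases $\Theta(\log m/\log\log m)$ snapshots are necessary and sufficient to reach $\tilde O(m/\sqrt T)$ space.

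#### 1.1.2 Noisy Snapshots

Exact stability strengthens the lower bounds, but the algorithms do not need it. They rest on the following training procedure, which assumes no relation between the snapshots. Here $O^*$ hides factors polynomial in $R$, $1/\delta$ and $\log n$.

**Theorem 1.4.** *Let $1\le r\le R$, $1\le\rho\le m$, $\lambda\ge1$ and $0<\delta<1$. Algorithm 2 reads snapshots $G_1,\dots,G_R$ once each, using $O^*(\lambda m/\rho)$ bits. In the same space, it then answers membership queries to a set $H$ of pairs. With probability at least $1-\delta$, the set $H$ contains every $e$ such that $N_e(G_t)\ge\rho$ for at least $r$ values of $t$, and*

$$|H|=O^*\left(\frac{(m/\rho)^2}{\lambda^{r-1}}+\frac m\rho\right).$$

With $\lambda=(m/\rho)^{1/r}$, both the space and $|H|$ are $O^*((m/\rho)^{1+1/r})$.

**Theorem 1.5.** *Suppose there are $R\ge r$ training snapshots, and let $K\ge 1$.*

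*(a) If every heavy edge of $G$ is heavy in at least $r$ of them, then $R^{O(1)}\cdot\tilde O(\epsilon^{-2}s_{\rm set})$ bits suffice.*

*(b) If every heavy edge $e$ of $G$ lies in at least $N_e(G)/K$ triangles in at least $r$ of them, then $(KR)^{O(1)}\cdot\tilde O(\epsilon^{-2}s_{\rm count})$ bits suffice.*

The $r$ good snapshots may differ from edge to edge. In particular, $\tilde O(\epsilon^{-2}m/\sqrt T)$ space suffices whenever each of today's heavy edges was heavy on a constant fraction of the last $\log m$ days.

**Independent Snapshots.** Chen et al. (2022, Appendix H) bound the number of independent sample graphs needed to learn an oracle when memory is unlimited. With limited memory, independence does not improve our exponent.

**Theorem 1.6.** *For every fixed $r$ there is $\epsilon_r>0$ such that the following holds when $T$ and $n/m$ are large enough. Consider an algorithm that succeeds with $\epsilon=\epsilon_r$ whenever $G_1,\dots,G_r,G$ are drawn independently from a distribution on streams with count-stable support. Then it uses $\Omega_r(s_{\rm count})$ bits, even if its success probability is averaged over the samples.*

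**Limitations.** Our results concern space. The space bounds include working memory, but the training algorithm takes exponential time, and we leave open whether polynomial time can achieve the same trade-off. We have not optimized the dependence on $\epsilon$, and we do not treat $T>m$.

**Predictors in Prior Works.** The first pass of McGregor et al. (2016) samples vertices and stores their edges. Chen et al. (2022, Appendix G) suggest building this sketch on one data set and reusing it on related ones. Boldrin & Vandin (2024) train a degree-based predictor in one pass over the first snapshot. They analyze their estimator in terms of the quality of the predictor, and they report strong experimental results. Both proposals have $r=1$. Our lower bounds limit what any such predictor can guarantee from the stability of heavy edges alone, and our algorithms go polynomially below that limit with more snapshots. Trade-offs between memory and samples are known for other learning problems (Shamir, 2014; Raz, 2016; Brown et al., 2022). We know of none for learning a heavy edge oracle.

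**Related Techniques.** Lemma A.1 is a version of the sketch of McGregor et al. (2016), and Lemma B.1 is the estimator of Chen et al. (2022) with non-uniform rates. The main new ingredient is the sieve of Lemma A.2. It uses multiplicative weights (Littlestone & Warmuth, 1994). It also draws on two earlier ideas: shrinking a universe with sets that avoid one's own input, from the disjointness protocol of Babai et al. (1986), and charging each sample point only once, from the private set cover algorithm of Gupta et al. (2010). Our lower bound is a relative of the chained index problem of Cormode et al. (2019). The difference is that all links of our chain must point to the same hidden edges.

**Preliminaries.** Logarithms are base 2, and $\tilde O$ hides factors polylogarithmic in $n$. A *pair* is an unordered pair of distinct vertices, which need not be an edge. Our lower bounds count only the memory kept between stream items. They allow free randomness and arbitrary update rules that depend on the position in the stream.

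## 2 Learning the Oracle from Streamed Snapshots

We give an overview of Theorem 1.4 here. The pseudocode and proofs are in Appendix A. Let $b\approx m/\rho$.

**Candidates.** By storing the edges at a sample of the vertices, one pass yields a set $Y$ of pairs that includes all pairs with at least $\rho$ common neighbors. This set is described by $\tilde O(b)$ bits and contains only $\tilde O(b)$ edges. However, it may contain $b^2$ pairs, and by the time we know it, we have forgotten which of them were edges. We treat its pairs as candidates and use later snapshots to discard most of them.

Two simple ways of doing so fail. Intersecting the sets $Y$ of different snapshots need not help, because a non-edge can have many common neighbors forever. Storing the candidates that appear as edges in the next snapshot is too expensive, because $\Omega(m)$ of them may appear as light edges.

**The Sieve.** What we would like to store are the edges inside the set $Y$ of the *current* snapshot. There are few of them, but $Y$ is known only when the snapshot ends. We therefore keep a weight for each of the $2^{\tilde O(b)}$ possible values of $Y$. A pair is *likely* if the sets containing it carry at least a $1/q$ fraction of the weight. When a likely edge arrives, we store it and halve the weight of every set containing it. The true $Y$ is rarely halved, so we store only $\tilde O(qb)$ edges.

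A candidate that was likely at all times, and was never stored, is certainly not an edge. The danger is that much of the true $Y$ was unlikely at some time. To prevent this, we sample $\tilde O(qb)$ candidates as *probes*. The first time a probe is found to be unlikely, we double the weight of every set containing it. This barely changes the total weight, so the true $Y$ can be doubled only $\tilde O(b)$ times. Since the probes are random, only an $O(1/q)$ fraction of the candidates both lie in $Y$ and were ever ignored.

When the snapshot ends, we discard the candidates outside $Y$ and the certified non-edges. Each snapshot after the first thus shrinks the candidate set by a factor of about $q$, in space $\tilde O(qb)$. Balancing $b^2/q^{r-1}$ with $qb$ gives $b^{1+1/r}$.

## 3 Triangle Counting with Snapshots

The proofs for this section are in Appendices B and C.

**Algorithms.** In the set-stable case we learn $H$ with $\rho=\sqrt T$. We then keep the test edges that lie in $H$ and sample the others. In the count-stable case we learn one set $H_\rho$ for each scale $\rho$. Edges at scale $\rho$ only need to be sampled at a rate of about $\rho/T$. So $H_\rho$ may be much larger than our memory, as long as we can test membership in it. This lets us run the sieve with a smaller $q$.

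**Lower Bound.** We use $k$ independent gadgets, each hiding a string of $r+1$ digits. A string names a bundle of potential edges. In snapshot $i$, each gadget first streams $d$ bundles whose names agree with its hidden string in the first $i-1$ digits. Then common neighbors arrive for all bundles that agree with it in the first $i$ digits. The gadgets share these neighbors, which keeps the graph small.

Either no snapshot has a triangle, or one gadget streams its own hidden bundle every time. In the second case, that bundle looks like the other $kd-1$ bundles whenever it arrives, even given the previously revealed digits. A hybrid argument shows that telling the two cases apart takes $\Omega(kd/r^2)$ bits.

## References

L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.

C. Boldrin and F. Vandin. Fast and accurate triangle counting in graph streams using predictions. arXiv:2409.15205, 2024.

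V. Braverman, R. Ostrovsky, and D. Vilenchik. How hard is counting triangles in the streaming model? In *ICALP*, 2013.

G. Brown, M. Bun, and A. Smith. Strong memory lower bounds for learning natural models. In *COLT*, 2022.

J. Y. Chen, T. Eden, P. Indyk, H. Lin, S. Narayanan, R. Rubinfeld, S. Silwal, T. Wagner, D. P. Woodruff, and M. Zhang. Triangle and four cycle counting with predictions in graph streams. In *ICLR*, 2022. arXiv:2203.09572.

G. Cormode, J. Dark, and C. Konrad. Independent sets in vertex-arrival streams. In *ICALP*, 2019.

G. Cormode and H. Jowhari. A second look at counting triangles in graph streams (revised). arXiv:1401.2175, 2014.

A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

J. Kallaugher and E. Price. A hybrid sampling scheme for triangle counting. In *SODA*, 2017. arXiv:1610.02066.

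N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

A. McGregor, S. Vorotnikova, and H. T. Vu. Better algorithms for counting triangles in data streams. In *PODS*, 2016.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*, 2016.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

## A Omitted Proofs from Section 2

### A.1 The Wedge Sketch

For a set $S$ of arcs (ordered pairs of distinct vertices), define

$$Y(S)=\{uv:\ u\neq v,\ \text{and } (z,u),(z,v)\in S\text{ for some }z\}.$$

Note that $|Y(S)|\le|S|^2$.

**Lemma A.1.** *Let $1\le\rho\le m$ and $0<\delta'<1$. Put $\ell=\lceil\log(3n^2/\delta')\rceil$ and $b=\lceil36\ell m/(\delta'\rho)\rceil$. In one pass over a snapshot $G$, using $O(b\log n)$ bits, we can compute a set $S$ of at most $b$ arcs such that, with probability at least $1-\delta'$:*

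1. *$Y(S)$ contains every $e$ with $N_e(G)\ge\rho$;*
2. *$Y(S)$ contains at most $b$ edges of $G$.*

*Proof.* Let $\pi\le 1$ be a power of two with $\min\{1,2/\rho\}\le\pi\le4/\rho$. Take $\ell$ independent vertex samples, each of rate $\pi$ and each given by a pairwise independent hash function. Let $Z$ be their union. Collect $S=\{(z,u):z\in Z,\ zu\in E(G)\}$, and return the empty set if its size ever exceeds $b$. We analyze $S$ without this truncation.

By Chebyshev's inequality, one sample misses a fixed set of at least $\rho$ vertices with probability at most $1/2$. So the first property fails with probability at most $n^22^{-\ell}\le\delta'/3$.

Next, $\mathbb E|S|\le2m\ell\pi\le8\ell m/\rho$. An edge in $Y(S)$ lies in a triangle whose third vertex is in $Z$. The expected number of such edges is at most $3T\ell\pi\le12\ell m/\rho$, since $T\le m$. By Markov's inequality, each of these two quantities exceeds $b$ with probability at most $\delta'/3$. ∎

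### A.2 The Sieve

Let $B\ge1$, and let $\mathcal Y$ be a family of at most $2^B$ sets of pairs, possibly with repetitions. A *log* is a sequence of entries of the form $(e,+)$ or $(e,-)$. It gives each $Y\in\mathcal Y$ the weight

$$w(Y)=2^{\#\{\text{entries }(e,+)\text{ with }e\in Y\}-\#\{\text{entries }(e,-)\text{ with }e\in Y\}}.$$

Let $W=\sum_Yw(Y)$. Given an integer $q\ge1$, a pair $e$ is *likely* under the log if $\sum_{Y\ni e}w(Y)\ge W/q$, and *unlikely* otherwise. Fix an ordering of all pairs.

---

**Algorithm 1** The Sieve

**Input:** a candidate set $F$, an integer $q$, and a stream $X$ of distinct pairs.

1. Put each pair of $F$ into the probe set $P$ independently with probability $\gamma=\min\{1,qB/|F|\}$, where $\gamma=1$ if $F$ is empty.
2. Start with the empty log and run Settle.
3. When $e\in X$ arrives, ignore it if it is unlikely. Otherwise, append $(e,-)$ and run Settle.
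4. Return the log.

**Settle:** While some probe with no plus entry is unlikely under the current log, append $(e,+)$ for the first such probe $e$.

---

A *settled log* is the log at the end of a call to Settle. The settled logs are the final log and those of its prefixes that are immediately followed by a minus entry.

Let $Q$ be the set of pairs with a minus entry. Let $A$ be the set of pairs that are unlikely under at least one settled log. Put $U=Q\cup A$. All three sets are determined by the final log, which has at most $|P|+|Q|$ entries.

**Lemma A.2.** *We always have $X\subseteq U$. Moreover, for every fixed $Y^*\in\mathcal Y$ with $|X\cap Y^*|\le B$,*

$$\mathbb E\big[|P|+|Q|\big]\le9qB\qquad\text{and}\qquad\mathbb E|F\cap Y^*\cap U|\le\frac{4|F|}q+5B.$$

*Proof.* The log is settled whenever a pair arrives. That pair joins $Q$ if it is likely and belongs to $A$ otherwise. Hence $X\subseteq U$.

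*The total weight.* Initially $W\le2^B$. A plus entry is made only for a currently unlikely pair, so it multiplies $W$ by at most $1+1/q$. A minus entry is made only for a currently likely pair, so it multiplies $W$ by at most $1-1/(2q)$.

Let $a$ be the number of plus entries for pairs of $Y^*$. There are at most $B$ minus entries for pairs of $Y^*$. So, at the end,

$$2^{a-B}\le w(Y^*)\le W\le2^B\left(1+\frac1q\right)^{|P|}\left(1-\frac1{2q}\right)^{|Q|}.$$

Take logarithms, using $\log(1+x)\le2x$ and $\log(1-x)\le-x$. This gives

$$a+\frac{|Q|}{2q}\le2B+\frac{2|P|}q.$$

Since $\mathbb E|P|\le qB$, the right side has expectation at most $4B$. Therefore $\mathbb E[a]\le4B$ and $\mathbb E|Q|\le8qB$, which proves the first inequality.

*From probes to candidates.* For the analysis, we defer the coin tosses that define $P$ and run Settle as follows. While some pair of $F$ is unlikely and has not been *examined*, examine the first such pair. That is, toss its coin, and append its plus entry if it is a probe.

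The examined probes are exactly the probes with a plus entry, and examining a non-probe leaves the log unchanged. So this procedure produces the same log as Algorithm 1.

Whether a pair $e\in F$ is ever examined is determined by the coins of the other pairs. Hence

$$\Pr[e\text{ gets a plus entry}]=\gamma\Pr[e\text{ is examined}].$$

When Settle stops, every unlikely pair of $F$ has been examined. Thus all of $F\cap A$ is examined. Summing over $e\in F\cap Y^*$ gives

$$\mathbb E|F\cap Y^*\cap A|\le\frac{\mathbb E[a]}\gamma\le4B\left(1+\frac{|F|}{qB}\right)=4B+\frac{4|F|}q.$$

Finally, $|Y^*\cap Q|\le|Y^*\cap X|\le B$. ∎

### A.3 Proof of Theorem 1.4

Apply Lemma A.1 with $\delta'=\delta/(2R)$, so that $b=O^*(m/\rho)$. Let $\mathcal Y$ consist of the sets $Y(S)$, one for each set $S$ of at most $b$ arcs. There are at most $n^{2b}$ such $S$, so we take $B=2b\lceil\log n\rceil$. Let $q=\lceil4R\lambda\rceil$.

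---

**Algorithm 2** Learning a Heavy Edge Oracle

1. Set $F_{j,0}=\emptyset$ for $j=1,\dots,r$.
2. For $t=1,\dots,R$, do the following during the pass over $G_t$, using independent randomness.
   - Compute the sketch $S_t$ of Lemma A.1. Write $Y_t=Y(S_t)$.
   - For $j=2,\dots,r$, run Algorithm 1 on $E(G_t)$ with candidate set $F_{j-1,t-1}$. Write $U_{j,t}$ for its set $U$.
3. After each pass, define
$$F_{1,t}=F_{1,t-1}\cup Y_t,\qquad F_{j,t}=F_{j,t-1}\cup\big(F_{j-1,t-1}\cap Y_t\cap U_{j,t}\big)\quad(j\ge2).$$
4. Output $H=F_{r,R}$, represented by the sketches and the logs.

---

With probability at least $1-\delta/2$, all sketches satisfy both properties of Lemma A.1. Fix any such outcome of the sketches. The coins of the sieves are independent of it.

*Correctness.* We show by induction on $t$ that $e\in F_{j,t}$ whenever $N_e\ge\rho$ in at least $j$ of the first $t$ snapshots. If this already holds for the first $t-1$ snapshots, then $e\in F_{j,t-1}\subseteq F_{j,t}$. Otherwise $N_e(G_t)\ge\rho$, so $e\in Y_t$, which settles the case $j=1$. For $j\ge2$, we also have $e\in F_{j-1,t-1}$ by induction, and $e\in E(G_t)\subseteq U_{j,t}$ by Lemma A.2. So $e\in F_{j,t}$.

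*The size of $H$.* Let $f_j=\mathbb E|F_{j,R}|$, so that $f_1\le Rb^2$. For the sieve with index $(j,t)$, condition on the earlier passes and apply Lemma A.2 with $Y^*=Y_t$. This is allowed because $|E(G_t)\cap Y_t|\le b\le B$. Since $F_{j-1,t-1}\subseteq F_{j-1,R}$, summing over $t$ gives

$$f_j\le R\left(\frac{4f_{j-1}}q+5B\right)\le\frac{f_{j-1}}\lambda+5RB.$$

Hence $\mathbb E|H|\le Rb^2/\lambda^{r-1}+5rRB$.

*Space.* By Lemma A.2, the sum of $|P|+|Q|$ over all sieves has expectation at most $9rRqB=O^*(\lambda m/\rho)$. We abort if it exceeds $4/\delta$ times this bound. By Markov's inequality, with probability at least $1-\delta/2$ we do not abort and $|H|$ is at most $4/\delta$ times the bound on its expectation. The total failure probability is at most $\delta$.

It remains to bound the working memory. We never store the weights or the sets $F_{j,t}$. To decide whether a pair is likely under a log of length $L$, we enumerate all sets $S$ of at most $b$ arcs and accumulate the two relevant sums. These sums are dyadic rationals with $O(B+L)$ bits.

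Repeating this test for each settled prefix decides whether $e\in U_{j,t}$. For a given $e$, the recurrence in step 3 then decides membership in every $F_{j,t}$ defined so far, using a table of $rR$ bits. By enumerating all pairs, we can also compute $|F_{j,t}|$ and sample the probes. All of this fits in $O^*(\lambda m/\rho)$ bits. ∎

## B Omitted Proofs from Section 3

### B.1 The Estimator

Given rates $p_e$ that are fixed before the test snapshot begins, keep each edge $e$ of $G$ independently with probability $p_e$. Whenever an arriving edge closes a triangle with two kept edges $e$ and $f$, add $1/(p_ep_f)$ to the estimate. Write $N_e=N_e(G)$.

**Lemma B.1.** *Suppose that $p_e\ge\min\{1,\,40\max\{N_e,\sqrt T\}/(\epsilon^2T)\}$ for every edge $e$, where $0<\epsilon<1$. Then the error is at most $\epsilon T$ with probability at least $9/10$.*

*Proof.* Each triangle contributes $1$ in expectation. If $40/(\epsilon^2\sqrt T)\ge1$, the estimate is exact. Otherwise, the contribution of each triangle has variance at most $\epsilon^4T/1600$.

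Two distinct triangles contribute independently unless some edge $e$ is among the first two edges of both. In that case their covariance is $1/p_e-1\le\epsilon^2T/(40N_e)$. Since $\sum_eN_e\le3T$, the total variance is at most

$$\frac{\epsilon^4T^2}{1600}+\sum_{e:N_e>0}N_e^2\cdot\frac{\epsilon^2T}{40N_e}\le\frac{\epsilon^2T^2}{10}.$$

Chebyshev's inequality completes the proof. ∎

### B.2 Proof of Theorem 1.5 and the Upper Bounds

We can always store $G$, so it suffices to achieve the second term in each minimum.

*Part (a).* Apply Theorem 1.4 with $\rho=\sqrt T$, $\lambda=(m/\sqrt T)^{1/r}$ and $\delta=1/10$. Both the space and $|H|$ are $R^{O(1)}\cdot\tilde O((m/\sqrt T)^{1+1/r})$, and $H$ contains all heavy edges of $G$. Set $p_e=1$ for $e\in H$, and $p_e=\min\{1,40/(\epsilon^2\sqrt T)\}$ otherwise. Lemma B.1 applies, and the expected number of kept edges is at most $|H|+40\epsilon^{-2}m/\sqrt T$.

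*Part (b).* Put

$$\lambda=(m/T)^{1/r},\qquad\rho_0=\sqrt{\lambda T},\qquad s=\frac{m\rho_0}T=\frac{\lambda m}{\rho_0}=\frac m{\sqrt T}\left(\frac mT\right)^{1/(2r)}.$$

The *scales* are the numbers $\rho=2^i\rho_0\le T$ with $i\ge0$. There are $O(\log n)$ of them. For each scale, apply Theorem 1.4 with this $\lambda$ and threshold $\max\{1,\rho/K\}$ to obtain a set $H_\rho$. Choose the failure probabilities to be equal and to sum to at most $1/10$. Below we suppress factors $(KR)^{O(1)}$. Each scale uses $\tilde O(\lambda m/\rho)=\tilde O(s)$ bits.

Let $\hat N_e$ be the largest scale $\rho$ with $e\in H_\rho$, or $\rho_0$ if there is none. Suppose $N_e\ge\rho_0$. Then $e$ is heavy, so it lies in $H_\rho$ for the largest scale $\rho\le N_e$. It follows that $2\hat N_e\ge\max\{N_e,\sqrt T\}$ for every edge. So Lemma B.1 applies with $p_e=\min\{1,80\hat N_e/(\epsilon^2T)\}$.

The expected number of kept edges is at most

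$$\frac{80}{\epsilon^2}\left(\frac{m\rho_0}T+\sum_\rho\frac{\rho|H_\rho|}T\right).$$

The first term in parentheses is $s$. Since $\lambda^r=m/T$, each of the others satisfies

$$\frac{\rho|H_\rho|}T=\tilde O\left(\frac{m^2}{\rho T\lambda^{r-1}}+\frac mT\right)=\tilde O\left(\frac{\lambda m}\rho+\frac mT\right)=\tilde O(s).$$

In both parts, we abort if the number of kept edges exceeds ten times the bound on its expectation. Training, estimation and this cap each fail with probability at most $1/10$. This proves Theorem 1.5.

For the upper bounds in Theorems 1.2 and 1.3, take $R=r$ and $K=1$. If $r>\lceil\log 2m\rceil$, use only $\lceil\log 2m\rceil$ of the training snapshots. This changes $s_{\rm set}$ and $s_{\rm count}$ by at most a factor of two, and makes $R^{O(1)}$ polylogarithmic. ∎

### B.3 Lower Bound

When the claimed bound is $O(m/\sqrt T)$, we use the following known result. It is the hubs graph lower bound of Kallaugher & Price (2017, Theorem 11), put in distributional form by Yao's principle.

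**Lemma B.2.** *There is a constant $\epsilon_0>0$ with the following property. For all large enough $T\le m$, there is a distribution on snapshots with $O(m)$ vertices, in which every edge lies in at most one triangle, such that estimating the triangle count to within $\epsilon_0T$ in one pass with probability $2/3$ requires $\Omega(m/\sqrt T)$ bits.*

These graphs have no heavy edges, so every collection of them is count-stable. Independent training samples carry no information about the test graph. Thus $\Omega(m/\sqrt T)$ bits are necessary in each of Theorems 1.2, 1.3 and 1.6, for every $r$. This proves the first two lower bounds when $r>\log m$. It remains to prove the bounds $\Omega(s_{\rm set}/r^2)$ and $\Omega(s_{\rm count}/r^2)$.

**The Construction.** Let $k,d,h,\rho$ be positive integers, and let $\Sigma=[d]\times\{0,1\}$ be the set of *digits*. There are three kinds of vertices:

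- *left* vertices $[k]\times\Sigma$;
- *right* vertices $\Sigma^r\times[h]$;
- a set $C_\sigma$ of $\rho$ *centers* for each string $\sigma$ of at most $r$ digits, including the empty string.

For $g\in[k]$ and $y\in\Sigma^{r+1}$, the *bundle* $E(g,y)$ consists of the $h$ pairs joining the left vertex $(g,y_1)$ to the right vertices with string $y_2\cdots y_{r+1}$.

Draw strings $a^1,\dots,a^k\in\Sigma^{r+1}$ and an index $g^*\in[k]$, uniformly and independently. Write the $i$-th digit of $a^g$ as $(c_i^g,\beta_i^g)$. There are $r+1$ snapshots, the last being the test snapshot. Each is either *planted* or *unplanted*.

For snapshot $i$, we define a value $x_{g,c}\in\{0,1\}\times\Sigma^{r+1-i}$ for each $(g,c)\in[k]\times[d]$. Such a value consists of a *bit* and a *suffix*. All random choices below are fresh.

- If $c\ne c_i^g$, then $x_{g,c}$ is uniform.
- If $c=c_i^g$, $g=g^*$ and the snapshot is planted, then $x_{g,c}=(\beta_i^g,a^g_{>i})$.
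- Otherwise, $x_{g,c}$ has bit $1-\beta_i^g$ and a uniform suffix.

Snapshot $i$ is streamed in two parts, each in a fixed order.

1. For each $(g,c)$, writing $x_{g,c}=(\beta,\tau)$, stream the bundle $E(g,y)$ with $y=a^g_{<i}\,(c,\beta)\,\tau$.
2. For each $\sigma\in\Sigma^{i-1}$, join every center in $C_\sigma$ to every right vertex whose string starts with $\sigma$. Also join it to every left vertex $(g,a_1^g)$ with $a_2^g\cdots a_i^g=\sigma$.

The number of edges is

$$kdh+k\rho+h\rho(2d)^r,\tag{1}$$

and the total number of vertices is at most a constant times this.

Each snapshot is tripartite, so every triangle consists of an edge of the first part and a center. The endpoints of a pair in $E(g,y)$ have $\rho$ common centers if $y_{\le i}=a^g_{\le i}$, and none otherwise.

It follows that an unplanted snapshot has no triangles, and a planted snapshot has exactly $h\rho$. In a planted snapshot, each edge of $E(g^*,a^{g^*})$ lies in $\rho$ triangles and every other edge lies in at most $h$. This bundle does not depend on $i$.

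Let YES be the distribution in which all snapshots are planted, and NO the one in which none are.

**Lemma B.3.** *Let $d\ge200(r+1)^2$. Suppose that an $s$-bit algorithm receives a sample from YES or NO, chosen by a fair coin, and identifies which with probability at least $3/5$. Then*

$$s\ge\frac{kd}{200(r+1)^2}.$$

*This remains true if the second part of the last snapshot is replaced by any stream determined by $(a^1,\dots,a^k,g^*)$.*

*Proof.* By averaging, we may assume that the algorithm is deterministic. Let $\mathcal H_i$ be the distribution in which exactly the snapshots after the $i$-th are planted. Then $\mathcal H_0$ is YES and $\mathcal H_{r+1}$ is NO. We will show that the outputs under $\mathcal H_{i-1}$ and $\mathcal H_i$ have total variation distance at most $2\eta$, where

$$\eta=\sqrt{\frac{s+k}{kd}}.$$

*Fixing the past.* In both hybrids, the first $i-1$ snapshots are unplanted. They are generated from the digits $a^g_{<i}$ and fresh randomness. These snapshots and digits have the same law in both hybrids, and they are independent of $g^*$ and of all later digits. Fix them.

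*Resampling snapshot $i$.* The values $x=(x_{g,c})$ of snapshot $i$, the remaining digits and $g^*$ can be generated in the following order.

1. Draw all $x_{g,c}$ uniformly and independently. They determine the memory state $M$ after the first part of snapshot $i$.
2. For every $g\in[k]$, draw $\bar c^g\in[d]$ uniformly. Let $\bar\beta^g$ be the complement of the bit of $x_{g,\bar c^g}$.
3. Draw $(g^*,c^*)\in[k]\times[d]$ uniformly. If snapshot $i$ is planted, let $z=x_{g^*,c^*}$. Otherwise let $z=\phi(x_{g^*,c^*})$, where $\phi$ flips the bit and replaces the suffix by a fresh uniform one.
4. For $g\neq g^*$, set $a^g_i=(\bar c^g,\bar\beta^g)$ and draw $a^g_{>i}$ uniformly. Set $c_i^{g^*}=c^*$ and $(\beta_i^{g^*},a^{g^*}_{>i})=z$.

This gives the correct joint law. Indeed, given $g^*$, the different values of $g$ are independent. For each $g$, the string $a^g_{\ge i}$ is uniform, and the values $x_{g,c}$ have the prescribed law given that string.

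Let $M'=(M,(\bar c^g,\bar\beta^g)_{g\in[k]})$. Everything streamed after the first part of snapshot $i$ is generated from $(a^1,\dots,a^k,g^*)$ and fresh randomness, by the same rule in both hybrids. Hence the output is the same randomized function of $(M',g^*,c^*,z)$ in both.

*The information bound.* The $\bar c^g$ are independent of $x$, and the rest of $M'$ has $s+k$ bits. Since the coordinates of $x$ are independent,

$$\sum_{g,c}I(x_{g,c};M')\le I(x;M')\le s+k.$$

The index $(g^*,c^*)$ is uniform and independent of $(x,M')$. Let $u$ be a fresh uniform element of $\{0,1\}\times\Sigma^{r+1-i}$. By Pinsker's and Jensen's inequalities, the tuple $(M',g^*,c^*,x_{g^*,c^*})$ is within distance $\eta$ of $(M',g^*,c^*,u)$.

The map $\phi$ preserves the uniform distribution. So $(M',g^*,c^*,\phi(x_{g^*,c^*}))$ is also within distance $\eta$ of $(M',g^*,c^*,u)$. This proves the bound $2\eta$.

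Finally, success probability $3/5$ means that the outputs under YES and NO are at distance at least $1/5$. Thus $2(r+1)\eta\ge1/5$, which gives $s+k\ge kd/(100(r+1)^2)$. The lemma follows because $k\le kd/(200(r+1)^2)$. ∎

In the next two proofs we take $\epsilon\le\min\{\epsilon_0,1/10\}$.

*Proof of the lower bound in Theorem 1.3.* Let $D=\min\{T,(m/T)^{1/r}\}$, so that $s_{\rm count}=m\sqrt{D/T}$. Let $d=\lfloor D/8\rfloor$. If $d<200(r+1)^2$, then $s_{\rm count}/r^2=O(m/\sqrt T)$ and Lemma B.2 suffices. Otherwise, set

$$h=\lfloor\sqrt{T/d}\rfloor,\qquad\rho=\lfloor T/h\rfloor,\qquad k=\left\lfloor\frac m{6\sqrt{dT}}\right\rfloor.$$

These are positive because $d\le T$, $dT\le m$ and $m$ is large. Also $\rho\le2\sqrt{dT}$. The three terms of (1) are at most $m/6$, $m/3$ and $m/4$, so every snapshot has at most $m$ edges.

A planted snapshot has $h\rho\in[T/2,T]$ triangles. Since $h<\sqrt T$, only edges of the planted bundle can be heavy. Hence every sequence in the support of YES or NO is count-stable. An estimate to within $\epsilon T$ distinguishes the two cases, so Lemma B.3 gives $s=\Omega(kd/r^2)=\Omega(s_{\rm count}/r^2)$. ∎

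*Proof of the lower bound in Theorem 1.2.* Let $D=\min\{\sqrt T,(m/\sqrt T)^{1/r}\}$, so that $s_{\rm set}=Dm/\sqrt T$. Let $d=\lfloor D/8\rfloor$. If $d<200(r+1)^2$, then Lemma B.2 again suffices. Otherwise, set

$$h=1,\qquad\rho=\lceil\sqrt T\rceil,\qquad k=\left\lfloor\frac m{6\sqrt T}\right\rfloor.$$

The three terms of (1) are at most $m/48$, $m/3$ and $m/2$.

The bundle $E(g^*,a^{g^*})$ is now a single pair $e^*$. Replace the second part of the test snapshot by $\lfloor T/3\rfloor$ new vertices, each joined to both endpoints of $e^*$. The test snapshot then has at most $m/48+2T/3\le m$ edges.

Under NO, the pair $e^*$ is never an edge and no snapshot has a triangle. Under YES, $e^*$ is the unique heavy edge of every snapshot, and the test snapshot has $\lfloor T/3\rfloor$ triangles. Both cases are set-stable, and an estimate to within $\epsilon T$ distinguishes them. Lemma B.3 gives $s=\Omega(kd/r^2)=\Omega(s_{\rm set}/r^2)$. ∎

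## C Learnability from Independent Snapshots

The construction above needs its snapshots to arrive in a particular order. We take many disjoint copies of it, so that independent sampling is likely to put one copy in that order.

*Proof of Theorem 1.6.* Let $J=4(r+1)^{r+1}$ and $\epsilon_r=\min\{\epsilon_0,1/(10J)\}$. Choose $k,d,h,\rho$ as in the lower bound of Theorem 1.3, but for the parameters $\lfloor m/J\rfloor$ and $\lfloor T/J\rfloor$. If $d<200(r+1)^2$, then $s_{\rm count}=O_r(m/\sqrt T)$ and Lemma B.2 suffices. So assume otherwise.

For each $j\in[J]$, independently draw a fair bit $\xi_j$. Then draw a sequence $(G_1^j,\dots,G_{r+1}^j)$ from YES if $\xi_j=1$ and from NO otherwise. Use disjoint vertex sets for different $j$.

These choices define a distribution $\mathcal D$. To sample from it, pick $i_1,\dots,i_J\in[r+1]$ uniformly and independently, and stream the disjoint union of $G^1_{i_1},\dots,G^J_{i_J}$, one copy after another.

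Every graph in the support of $\mathcal D$ has at most $m$ edges and exactly $h\rho\sum_j\xi_j\le T$ triangles. Any heavy edge belongs to a planted bundle, and it lies in exactly $\rho$ triangles throughout the support. So the support is count-stable. Moreover, $h\rho\ge T/(4J)>2\epsilon_rT$. Hence, given $r+1$ samples from $\mathcal D$, the algorithm determines $\sum_j\xi_j$ with probability at least $2/3$.

Call copy $j$ *ordered* if its indices in the $r+1$ samples are $1,2,\dots,r+1$. The probability that no copy is ordered is

$$\left(1-(r+1)^{-(r+1)}\right)^J\le e^{-4}<\frac1{50}.$$

So we can fix all the indices in such a way that some copy $j$ is ordered and the conditional success probability is at least $3/5$. The indices are independent of the bits and the sequences, so this does not change their law. By averaging again, we can also fix the bits and sequences of all copies other than $j$, keeping the success probability at least $3/5$.

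Now build the fixed parts of the stream into the algorithm's update rule. The resulting algorithm uses the same space, reads $G^j_1,\dots,G^j_{r+1}$ in order, and recovers $\xi_j$ with probability at least $3/5$. By Lemma B.3, it uses $\Omega(kd/r^2)=\Omega_r(s_{\rm count})$ bits. ∎
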